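# The Information in Sample Mahalanobis Distances for Assessing Multivariate Normality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many checks of multivariate normality, including the Dirichlet process test of Al-Labadi, Fazeli Asl and Saberi, keep only the $n$ sample Mahalanobis distances. We determine what any method can learn from them. In each fixed dimension $m\ge2$, under moment and Fisher information conditions, the whole vector of distances is mutually contiguous with a rescaled independent sample. For normal data the total variation distance between the two tends to zero. We derive the exact limiting power of the best test based on the distances, which is less than one whenever the squared population distance is chi-square. The information condition cannot be dropped, since estimation error exposes certain rough alternatives. In dimension one the answer depends on numerical precision, with a sharp threshold given by a conditional entropy.

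**Keywords:** Contiguity, Mahalanobis distance, Multivariate normality, Number partitioning, Power envelope.

## 1 Introduction

Reducing a sample to its Mahalanobis distances is one of the oldest ways to check multivariate normality. Let $Y_1,\dots,Y_n$ be a sample from an $m$-variate distribution $F$, with sample mean $\bar Y$ and sample covariance matrix $S$. Put
$$d_i=\sqrt{(Y_i-\bar Y)^TS^{-1}(Y_i-\bar Y)},\qquad \mathbf d=(d_1,\dots,d_n).$$
The interest here is in how much $\mathbf d$ can say about the normality of $F$.

Many procedures see the data only through $\mathbf d$. Healy [7] plotted the ordered distances against their approximate normal-theory quantiles. Mardia [14] measured kurtosis by the mean of the $d_i^4$. Moore and Stubblebine [15] built a chi-square test from their cell counts. Koziol [12] obtained the null limit of their empirical process. Al-Labadi, Fazeli Asl and Saberi [1] placed a Dirichlet process prior on the distribution of the $d_i^2$ and used a relative belief ratio to compare it with $\chi^2_m$.

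The construction in [1] treats the distances as an independent sample, and it identifies normality with the chi-square hypothesis. It is well known that the population distance does not characterize normality, because it ignores direction. Henze [8] and Ebner and Henze [6] review the inconsistency of tests built on non-characterizing functionals. But this does not settle what $\mathbf d$ contains, since the directions influence $\mathbf d$ through $\bar Y$ and $S$. For $m=1$ this influence preserves everything. The equation $\sum\sigma_id_i=0$ almost surely has only two solutions in signs, so $\mathbf d$ determines the sample up to an affine map. We therefore ask how far $\mathbf d$ is from an independent sample, and whether its dependence can be used to detect the alternatives that the usual tests miss.

Weak convergence of the empirical process cannot answer this, as it also holds for $m=1$. The closest total variation results known to us concern Haar orthogonal matrices. Extending Diaconis and Freedman [4], Jiang and Ma [10] and Stewart [18] showed that a block with $o(n)$ entries is asymptotically Gaussian. This covers $o(n)$ of the distances of a normal sample. The present paper treats all $n$ distances, for normal and non-normal $F$.

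Several ideas are borrowed. Integration over transformations goes back to the theory of maximal invariants [20], and our change of variables is of the kind used for densities of estimators [17]. The splitting in Appendix A is a standard device in total variation limit theorems [2]. The matrix $\Omega$ below is a correction for estimated parameters of the type found by Durbin [5]. For $m=1$ we use the second moment method of random number partitioning [11], whose phase transition is established in [3]. A related result for planted subset sums is in [9].

Section 2 recalls the results that are used. Section 3 approximates the distances by a mixture, and Section 4 describes their joint distribution. The power envelope is derived in Section 5, and the univariate threshold in Section 6. Examples are given in Section 7 and a summary in Section 8. The longer proofs are placed in the Appendix.

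## 2 Contiguity

Write $\mathcal L(X)$ for the law of $X$ and $\|\nu\|=\sup_E|\nu(E)|$. Let $\phi_\Sigma$ be the $N(0,\Sigma)$ density and $\phi=\phi_I$. The letter $c$ denotes varying positive constants. Two sequences of laws are *mutually contiguous* if the same sequences of events have probability tending to zero under both. A *consistent test* between them is one whose two error probabilities tend to zero. It exists exactly when their total variation distance tends to one.

A family of densities $\rho_u$, $u\in\mathbb R^k$, is differentiable in quadratic mean at $0$, with score $s$, if
$$\int\left(\sqrt{\rho_u}-\sqrt{\rho_0}-\tfrac12u^Ts\sqrt{\rho_0}\right)^2=o(|u|^2).\tag{1}$$
This property is inherited by the distribution of any statistic [13]. It implies that $s$ has mean zero and a finite covariance matrix $J$, and that for fixed $h$, under $\rho_0^{\otimes n}$,
$$\log\prod_{i=1}^n\frac{\rho_{h/\sqrt n}(r_i)}{\rho_0(r_i)}=\frac1{\sqrt n}\sum_{i=1}^nh^Ts(r_i)-\frac12h^TJh+o_P(1).\tag{2}$$
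The two product measures are then mutually contiguous. Hence their likelihood ratios are uniformly integrable and their singular parts vanish in the limit; see [19, Theorem 7.2 and Chapter 6].

We also use Gnedenko's local limit theorem [16, Chapter VII]. For i.i.d. variables with finite variance and a bounded density, the density of the standardized sum converges uniformly to $\phi$.

## 3 Mahalanobis distance

### 3.1 Sample and population distances

Throughout, $m$ is fixed, and $Y\sim F$ has a density $f$ with $E|Y|^4<\infty$. By affine invariance we take $EY=0$ and $EYY^T=I$. The population distance $R=|Y|$ has density $\rho$, and $\mathbf R=(|Y_1|,\dots,|Y_n|)$. The divisor in $S$ is $n-1$, so that $|\mathbf d|^2=m(n-1)$. The natural comparison for $\mathbf d$ is therefore $\mathbf R^\circ$, where
$$\mathbf r^\circ=\sqrt{m(n-1)}\;\mathbf r/|\mathbf r|.$$

Consider pairs $u=(v,B)$ with $v\in\mathbb R^m$ and $B$ symmetric of trace zero. Using the trace inner product on matrices, identify them with $\mathbb R^k$, where $k=m(m+3)/2-1$. Define
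$$g_u(y)=e^{-B}(y-v),\qquad t(y)=\left(y,\ \tfrac12\left(yy^T-|y|^2I/m\right)\right)\in\mathbb R^k.$$
Direct expansion gives
$$E\,t(g_uY)=-u+O(|u|^2).\tag{3}$$
Let $\rho_u$ be the density of $|g_uY|$, and put
$$\tau_u(r)=E\left[t(g_uY)\ \middle|\ |g_uY|=r\right],\qquad\tau=\tau_0,$$
$$\Gamma=\operatorname{Cov}t(Y),\qquad C=\Gamma-\operatorname{Cov}\tau(R).$$
We set $\tau_u=0$ where $\rho_u=0$. Thus $\tau=0$ means that, given $R$, the direction of $Y$ has the first two moments of the uniform distribution.

The point $\hat u=\left(\bar Y,\frac12\log\{S/(\det S)^{1/m}\}\right)$ solves $\sum t(g_uY_i)=0$. The vector $\tilde{\mathbf R}=(|g_{\hat u}Y_i|)_{i\le n}$ is proportional to $\mathbf d$, so $\mathbf d=\tilde{\mathbf R}^\circ$.

When $m=1$, we also need the conditional entropy of the sign of $Y$ given $R$:
$$H=-E\log_2\pi(Y),\qquad\pi(y)=\frac{f(y)}{f(y)+f(-y)},$$
with $0/0=1/2$. The vector obtained by truncating each coordinate of $\mathbf r$ to $b$ binary places is denoted by $[\mathbf r]_b$.

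### 3.2 A mixture approximation

For $h\in\mathbb R^k$, let $\mathbf R_h=(|g_{h/\sqrt n}Y_i|)_{i\le n}$, with law $Q_{n,h}$, and write $Q_n=Q_{n,0}$. Put
$$T_n(h)=\frac1{\sqrt n}\sum_{i=1}^nt(g_{h/\sqrt n}Y_i),\qquad U_{n,h}(\mathbf r)=\frac1{\sqrt n}\sum_{i=1}^n\tau_{h/\sqrt n}(r_i).$$
Let $q_\delta$ be the uniform density on the centred ball of radius $\delta$ in $\mathbb R^k$. The first lemma shows that the unobserved directions smooth the conditional distribution of $T_n(h)$. They do so at every scale if $m\ge2$, and down to an exponentially small scale if $m=1$.

**Lemma 1.** *Assume either that $m\ge2$ and $\delta_n$ is any positive sequence tending to zero, or that $m=1$, $f$ is bounded and $\delta_n=2^{-\kappa n}$ with $0<\kappa<H$. Then $C$ is positive definite, and for each fixed $h$:*

*i. $U_{n,h}(\mathbf R_h)$ converges in law to $N(-h,\Gamma-C)$.*

*ii. $E\left(\phi_C(U_{n,h}(\mathbf R_h))-E[q_{\delta_n}(T_n(h))\mid\mathbf R_h]\right)_+\to0$.*

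**Proof.** See Appendix A. ∎

For $K>0$, define
$$\nu_{n,K}(d\mathbf r)=\int_{|h|\le K}\phi_C(U_{n,h}(\mathbf r))\,Q_{n,h}(d\mathbf r)\,dh,\qquad\varepsilon_K=\int_{|h|>K}\phi_\Gamma(h)\,dh.$$
By Lemma 1(i), the total mass of $\nu_{n,K}$ tends to $1-\varepsilon_K$.

**Lemma 2.**

*i. If $m\ge2$, then $\limsup_n\|\mathcal L(\tilde{\mathbf R})-\nu_{n,K}\|\le\varepsilon_K$.*

*ii. If $m=1$, $f$ is bounded and $\limsup b_n/n<H$, the same bound holds for the images of the two measures under $\mathbf r\mapsto[\mathbf r^\circ]_{b_n}$.*

**Proof.** See Appendix B. ∎

## 4 Joint distribution of the sample distances

The first theorem needs no smoothness. Up to contiguity, estimating the centre and shape from the sample has the same effect as perturbing them independently of it.

**Theorem 3.** *Let $m\ge2$, and let $Z\sim N(0,I_k)$ be independent of the sample. Then $\mathbf d$ and $(\mathbf R_Z)^\circ$ have mutually contiguous laws.*

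**Proof.** It suffices to compare $\tilde{\mathbf R}$ with $\mathbf R_Z$. Since $\nu_{n,K}\le c_K\mathcal L(\mathbf R_Z)$, Lemma 2 shows that $P(\mathbf R_Z\in E_n)\to0$ implies $P(\tilde{\mathbf R}\in E_n)\to0$.

Conversely, suppose that $P(\tilde{\mathbf R}\in E_n)\to0$. As $\nu_{n,K}$ increases with $K$, Lemma 2 gives $\nu_{n,K}(E_n)\to0$ for every $K$. By Lemma 1(i), the weights $\phi_C(U_{n,h})$ are bounded away from zero in $Q_{n,h}$-probability. Hence $\int_{|h|\le K}Q_{n,h}(E_n)\,dh\to0$ for every $K$, and $P(\mathbf R_Z\in E_n)\to0$. ∎

Call $F$ *regular* if the radial densities $\rho_u$ satisfy (1). A sufficient condition is that $\sqrt f$ be weakly differentiable with
$$\int(1+|y|^2)\,|\nabla\sqrt f(y)|^2\,dy<\infty.\tag{4}$$
Indeed, $u\mapsto\sqrt f(e^B\,\cdot+v)$ is then differentiable in $L^2$, and (1) passes to the statistic $|y|$. In particular, the normal distribution is regular.

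Write $\tau=(\tau^{(1)},\tau^{(2)})$ for the vector and matrix parts. If $F$ is regular, differentiating $Ea(|g_uY|)$ at $u=0$ identifies the score:
$$E[a(R)s(R)]=-E\left[\frac{a'(R)}R\left(\tau^{(1)}(R),\,2\tau^{(2)}(R)\right)\right],\qquad a\in C_c^\infty(0,\infty).\tag{5}$$

Let $\psi=(\psi_1,\dots,\psi_p)^T$ be orthonormal functions of mean zero in $L^2(\rho)$ whose span contains the coordinates of $s$ and $\tau$. Put
$$\xi_n(\mathbf r)=\frac1{\sqrt n}\sum_{i=1}^n\psi(r_i),\qquad A=E[\psi(R)s(R)^T],\qquad\Omega=\operatorname{Cov}\{\psi(R)+A\,t(Y)\}.$$
The next theorem shows that the likelihood ratio of $\tilde{\mathbf R}$ to an independent sample is asymptotically a function of the $p$ averages $\xi_n$.

**Theorem 4.** *Let $m\ge2$ and let $F$ be regular. Then $\Omega$ is positive definite. With $\Lambda=\phi_\Omega/\phi$ and $\Pi_{n,M}=1\{|\xi_n|\le M\}\,\Lambda(\xi_n)\,Q_n$,*
$$\limsup_{n\to\infty}\|\mathcal L(\tilde{\mathbf R})-\Pi_{n,M}\|\le\int_{|x|>M}\phi_\Omega(x)\,dx\qquad(M>0).\tag{6}$$
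*Consequently, $\mathbf d$ and $\mathbf R^\circ$ have mutually contiguous laws.*

**Proof.** See Appendix C. ∎

**Corollary 5.** *If $m\ge2$, $F$ is regular and $\tau=0$, then $\|\mathcal L(\mathbf d)-\mathcal L(\mathbf R^\circ)\|\to0$. This includes all regular elliptical distributions. For normal data, the total variation distance between the law of $(d_1^2,\dots,d_n^2)/\{m(n-1)\}$ and the Dirichlet$(m/2,\dots,m/2)$ law tends to zero.*

**Proof.** By (5), $s=0$. Hence $\Omega=I$ and $\Lambda=1$, and we let $M\to\infty$ in (6). Independent chi-square variables divided by their sum have a Dirichlet law. ∎

Thus, for normal data with $m\ge2$, the fixed sum of squares is the only dependence among the distances that survives in the limit.

## 5 Power envelope for assessing multivariate normality

Let $P_n^F$ be the law of $\mathbf d$ under $F$, and $P_n^0$ its law under normality. Let $\beta_n(\alpha)$ be the power against $F$ of the most powerful level-$\alpha$ test based on $\mathbf d$. This test may be designed with full knowledge of $F$.

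**Theorem 6.** *Let $m\ge2$, and let $F$ be regular with $R^2\sim\chi^2_m$. Choose $\psi$ with $p\ge2$ and $\psi_1(r)=(r^2-m)/\sqrt{2m}$. Let $\Omega_*$ be $\Omega$ without its first row and column. Then*
$$\|P_n^F-P_n^0\|\to\|N(0,\Omega_*)-N(0,I)\|<1.$$
*For $0<\alpha<1$, $\beta_n(\alpha)$ converges to the power $\beta(\alpha)<1$ of the most powerful level-$\alpha$ test of $N(0,I)$ against $N(0,\Omega_*)$ from one observation.*

**Proof.** See Appendix D. ∎

If $\Omega_*=I$, then $\beta(\alpha)=\alpha$. Otherwise, let $\lambda_j$ be the eigenvalues of $\Omega_*$ and let $Z_j$ be independent standard normal variables. Then
$$\beta(\alpha)=P\Big(\sum_j(\lambda_j-1)Z_j^2>c_\alpha\Big),\qquad\text{where}\quad P\Big(\sum_j(1-\lambda_j^{-1})Z_j^2>c_\alpha\Big)=\alpha.$$

**Corollary 7.** *Let $m\ge2$ and let $F$ be regular. A consistent test of normality against $F$ based on $\mathbf d$ exists if and only if $R^2$ is not $\chi^2_m$. If $R^2\sim\chi_m^2$ and $\tau=0$, then $\|P_n^F-P_n^0\|\to0$.*

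**Proof.** Since $\bar Y\to0$ and $S\to I$, the empirical distribution of the $d_i^2$ converges to $\mathcal L(R^2)$. This gives a consistent test when $\mathcal L(R^2)\ne\chi^2_m$. The rest follows from Theorem 6 and Corollary 5. ∎

The relative belief ratio of [1] and its strength are randomized functions of $\mathbf d$. Hence no change of the concentration parameter, the prior, or the distance between distributions can make that test consistent against the alternatives of Theorem 6.

## 6 The univariate case

For $m=1$ the exact distances determine the standardized sample up to sign. The next theorem gives the precision at which their dependence becomes detectable with certainty.

**Theorem 8.** *Let $m=1$, let $F$ be regular with a bounded density, and let $b_n/n\to\kappa$.*

*i. If $\kappa<H$, then $[\mathbf d]_{b_n}$ and $[\mathbf R^\circ]_{b_n}$ have mutually contiguous laws. If $f$ is also symmetric, their total variation distance tends to zero.*

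*ii. If $\kappa>H$, their total variation distance tends to one.*

**Proof.** See Appendix E. ∎

**Corollary 9.** *Suppose in addition that $F$ is not normal and $R^2\sim\chi_1^2$. Let $D=\int f\log_2(f/\phi)$. A consistent test of normality against $F$ based on $[\mathbf d]_{b_n}$ exists if $\kappa>1-D$, and does not exist if $\kappa<1-D$.*

**Proof.** Here $f(y)+f(-y)=2\phi(y)$, so $H=1-D<1$. The normal distribution has $H=1$ and gives the same law of $\mathbf R^\circ$. If $\kappa<1-D$, apply Theorem 8(i) to both distributions. If $\kappa>1-D$, discard digits if necessary so that $\kappa<1$. Then apply part (i) to the normal distribution and part (ii) to $F$. ∎

## 7 Examples

In both examples $m\ge2$ and $R^2\sim\chi^2_m$.

### 7.1 An alternative that cannot be seen

Let $e$ be a smooth positive density with respect to the uniform law on the sphere, invariant under permutations and sign changes of the coordinates. Let $a:[0,\infty)\to[0,1]$ be smooth, equal to $0$ near the origin and to $1$ outside a short interval. Put
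$$f(y)=\phi(y)\{1-a(|y|)+a(|y|)\,e(y/|y|)\}.$$
The symmetries give $\tau=0$, and (4) holds. The mass of $F$ can be concentrated, as nearly as desired, in arbitrarily thin cones around the coordinate axes. For $m=2$ a scatter plot then shows a cross. Nevertheless, by Corollary 7, the power of every test based on $\mathbf d$ differs from its size by $o(1)$.

### 7.2 The role of regularity

Let $w$ be a nonzero measurable function with compact support in $(0,\infty)$, $|w|\le1/2$ and $E[Rw(R)]=0$. Put
$$f(y)=\phi(y)\{1+w(|y|)\,y_1/|y|\}.$$
This density has mean zero and identity covariance. We show that *a consistent test based on $\mathbf d$ exists if and only if $w$ has no square integrable weak derivative.*

Suppose that such a derivative exists. Then (4) holds. The only nonzero coordinates of $\tau$ and $s$ are $\tau_1=rw/m$ and $s_1=(\rho w)'/(m\rho)$. Let $l$ and $z$ be their respective coefficient vectors on $\psi_2,\dots,\psi_p$. Then
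$$\Omega_*=I+(z+l)(z+l)^T-ll^T.$$
If $\Omega_*=I$, then $s_1$ or $s_1+2\tau_1$ is a multiple of $\psi_1$, and by compact support it vanishes. In either case $\rho w$ solves a homogeneous linear first-order equation, which forces $w=0$. Hence $\Omega_*\ne I$ and $\alpha<\beta(\alpha)<1$.

Suppose next that no such derivative exists. By the Riesz representation theorem, $E[a'(R)w(R)]$ is unbounded over $a\in C_c^\infty(0,\infty)$ with $Ea(R)^2\le1$. Integration by parts against $\rho(r)\propto r^{m-1}e^{-r^2/2}$ gives
$$E[Ra'(R)]=E[(R^2-m)a(R)].\tag{7}$$
A Taylor expansion in $(\bar Y,S)$ therefore yields
$$\frac1{\sqrt n}\sum_i\{a(d_i)-Ea(R)\}=\frac1{\sqrt n}\sum_i\Big\{a^\perp(|Y_i|)-\frac{E[a'(R)w(R)]}m\,Y_{i1}\Big\}+o_P(1),$$
where $a^\perp$ is the residual of $a$ after projection on $1$ and $r^2$ in $L^2(\rho)$. The limit is normal, with a variance that can be made arbitrarily large. Under normality the same expansion holds with $w=0$, and the variance is at most one. Thus $\|P_n^F-P_n^0\|\to1$. Here the estimated distances detect the alternative, although the true distances carry no information about it.

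## 8 Conclusion

For regular distributions in dimension at least two, the dependence among the sample Mahalanobis distances amounts to a rescaling and a finite-dimensional change of covariance. This supports treating normal-theory distances as a rescaled independent sample. It also gives a power envelope that no Bayesian or frequentist use of the distances can exceed. The dependence can reveal more for rough densities, and in dimension one once the distances are recorded to more than about $nH$ binary places. The critical case $\kappa=H$ and dimensions growing with $n$ are not treated here.

## Appendix A. Proof of Lemma 1

Fix $h$. Write $u=h/\sqrt n$, $X_i=g_uY_i$, $T=T_n(h)$ and $U=U_{n,h}(\mathbf R_h)=E[T\mid\mathbf R_h]$.

**Weak limits.** The density $f_u$ of $X_1$ converges to $f$ in $L^1$, and the fourth moments converge. Hence $\int(1+|y|^4)|f_u-f|\to0$. Since $|\tau_u(r)|\le c(1+r^2)$, it follows that
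$$\int|\tau_u-\tau|^2\rho_u\le c\int(1+r^2)\left\{|\tau_u\rho_u-\tau\rho|+|\tau|\,|\rho_u-\rho|\right\}\to0.\tag{8}$$
So the covariance matrices of $\tau_u(|X_1|)$ and $t(X_1)-\tau_u(|X_1|)$ tend to $\Gamma-C$ and $C$. As $|X_1|^4$ is uniformly integrable, (3) and Lindeberg's theorem give (i).

The weak law gives $\operatorname{Cov}(T\mid\mathbf R_h)\to C$ in probability, and the conditional Lindeberg sums have expectations tending to zero. Thus
$$\mathcal L(T-U\mid\mathbf R_h)\to N(0,C)\quad\text{weakly, in probability.}\tag{9}$$

**Part (ii) for $m\ge2$.** For $r>0$, a nonzero linear functional of $t(r\theta)$ is a nonzero sum of spherical harmonics of degrees one and two. It is therefore not constant on the unit sphere. The sphere is connected, so the images of the differentials of $\theta\mapsto t(r\theta)$ together span $\mathbb R^k$.

Given $r_1,\dots,r_k>0$, we can thus choose $\theta_1,\dots,\theta_k$ in turn so that the map $(\theta_i)\mapsto\sum_{i\le k}t(r_i\theta_i)$ has rank $k$ at the chosen point. Being analytic, it has rank $k$ almost everywhere. Hence $\sum_{i\le k}t(X_i)$ has a conditional density $p_{u,\mathbf r}$ given its $k$ radii $\mathbf r$. Taking $u=0$ shows that $C$ is positive definite.

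Since $f_u\to f$ in $L^1$, we have $\|p_{u,\mathbf r}-p_{0,\mathbf r}\|_1\to0$ in $\rho^{\otimes k}$-probability. Also, pointwise,
$$p_{u,\mathbf r}*p_{u,\mathbf r'}\ge(p_{0,\mathbf r}\wedge1)*(p_{0,\mathbf r'}\wedge1)-\|p_{u,\mathbf r}-p_{0,\mathbf r}\|_1-\|p_{u,\mathbf r'}-p_{0,\mathbf r'}\|_1.$$
The convolution on the right is continuous and not identically zero. Divide the observations into blocks of size $2k$. Call a block good if the conditional density of its sum of $t(X_i)$ is at least $\gamma$ on some cube of side $\gamma$. For a small fixed $\gamma>0$ and all large $n$, the blocks are good independently with probability at least $1/2$.

Given the radii, generate the sum of a good block as follows. With probability $\gamma^{k+1}$, take the centre of its cube plus the next unused term of an independent sequence $\zeta_1,\zeta_2,\dots$ of uniform vectors on $[-\gamma/2,\gamma/2]^k$. Otherwise draw from the residual distribution.

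For a small fixed $\eta>0$, the event $\mathcal E$ that at least $j=\lfloor\eta n\rfloor$ terms are used has probability tending to one. On $\mathcal E$ write
$$T-U=V+W,\qquad W=n^{-1/2}(\zeta_1+\dots+\zeta_j),$$
and set $V=0$ off $\mathcal E$. Then $W$ is independent of $(\mathbf R_h,1_{\mathcal E},V)$. By the local limit theorem its density converges uniformly to $\phi_{\sigma^2I}$, where $\sigma^2=\eta\gamma^2/12$. We take $\eta$ small enough that $C-\sigma^2I$ is positive definite.

Dividing conditional characteristic functions in (9) shows that $\mathcal L(V\mid\mathbf R_h)\to N(0,C-\sigma^2I)$ in probability. The translates of $\phi_{\sigma^2I}$ are uniformly bounded and Lipschitz. Hence the conditional density of $T-U$ at $x$ is at least
$$E[1_{\mathcal E}\,\phi_{\sigma^2I}(x-V)\mid\mathbf R_h]-o(1)=\phi_C(x)-o_P(1),$$
uniformly in $x$. Integrating against $q_{\delta_n}(x+U)$ gives (ii), because the positive part there is bounded by $\phi_C(0)$.

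**Part (ii) for $m=1$.** Here $C=4E[R^2\pi(R)\pi(-R)]>0$, since $H>0$. Define $\pi_u$ from $f_u$ as $\pi$ is defined from $f$. Let $X'$ be a conditionally independent copy of $X=(X_i)$ given $\mathbf R_h$, with normalized sum $T'$. Let $\mathcal O=\{X'\ne\pm X\}$.

We first show that the law of $(T,T')$ restricted to $\mathcal O$ has a density converging uniformly to a normal density $\omega$, with means $-h$, variances $1$ and covariance $1-C$.

Let $\hat f_+$ and $\hat f_-$ be the Fourier transforms of $f_u\pi_u$ and $f_u(1-\pi_u)$. The latter two functions are uniformly bounded and converge in $L^1$ to nonzero limits. Their symmetrizations are therefore bounded and keep a fixed positive mass in a fixed interval. Integrating $1-\cos(x\,\cdot)$ against them gives
$$|\hat f_\pm(x)|\le\hat f_\pm(0)-c\min(1,x^2)$$
for large $n$. Note also that $\hat f_+(0)+\hat f_-(0)=1$.

Let $N$ count the indices with $X_i'=X_i$. On $\{2\le N\le n-2\}$, the law of $((T+T')/2,(T-T')/2)$ has Fourier transform
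$$\sum_{j=2}^{n-2}\binom nj\hat f_+(x/\sqrt n)^j\,\hat f_-(y/\sqrt n)^{n-j}.$$
By the central limit theorem this converges pointwise to the required normal transform. For $x^2+y^2\le n$ its modulus is at most $e^{-c(x^2+y^2)}$. Elsewhere it is at most
$$n^4e^{-cn}|\hat f_+(x/\sqrt n)|^2|\hat f_-(y/\sqrt n)|^2,$$
whose integral tends to zero by Plancherel's theorem. So the transforms converge in $L^1$, and the densities converge uniformly. The events $N=1$ and $N=n-1$ add a density of size $O(n^2e^{-cn})$. This proves the claim.

Now fix $\kappa'\in(\kappa,H)$, and let $\mathcal G=\{\prod_i\pi_u(X_i)\le2^{-\kappa'n}\}$. For fixed $\epsilon>0$ put
$$p_n=E[q_{\delta_n}(T)\mid\mathbf R_h],\qquad\tilde p_n=E[q_{\delta_n}(T)1_{\mathcal G}\mid\mathbf R_h],\qquad p_{n,\epsilon}=E[q_\epsilon(T)\mid\mathbf R_h].$$
On $\mathcal G^c$, the average of $-\log_2\pi_u(X_i)$ over one of the two halves of the sample is below $\kappa'$. These variables are nonnegative and converge in law to $-\log_2\pi(Y)$. By truncation and the weak law, this event has probability $o(1)$. The normalized sum over the other half is independent of it and has a uniformly bounded density. Hence $E(p_n-\tilde p_n)\to0$. Similarly $Ep_n=O(1)$.

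Given $X$, each of the two values $X'=\pm X$ either violates the inequality defining $\mathcal G$ or has probability at most $2^{-\kappa'n}$. Therefore
$$\begin{aligned}
E\tilde p_n^2&\le E[q_{\delta_n}(T)q_{\delta_n}(T');\mathcal O]+2^{-\kappa'n}\delta_n^{-1}Ep_n,\\
E\tilde p_np_{n,\epsilon}&\ge E[q_{\delta_n}(T)q_\epsilon(T');\mathcal O]-o(1),\\
Ep_{n,\epsilon}^2&=E[q_\epsilon(T)q_\epsilon(T');\mathcal O]+o(1).
\end{aligned}$$
As $n\to\infty$ and then $\epsilon\to0$, all three right sides tend to $\omega(0,0)$. Thus $\lim_\epsilon\limsup_nE(\tilde p_n-p_{n,\epsilon})^2=0$. By (9), $p_{n,\epsilon}=(q_\epsilon*\phi_C)(U)+o_P(1)$. Hence $p_n\ge\tilde p_n=\phi_C(U)+o_P(1)$, which gives (ii).

## Appendix B. Proof of Lemma 2

It suffices to prove that
$$\nu_{n,K}(E_n)\le P(\tilde{\mathbf R}\in E_n)+o(1)\tag{10}$$
for every sequence of Borel sets in part (i), and for every sequence of sets determined by $[\mathbf r^\circ]_{b_n}$ in part (ii). Applying (10) to the complements gives the opposite bound, with error $\varepsilon_K+o(1)$.

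Let $G_n=\{\mathbf r:\ |\,|\mathbf r|^2/(nm)-1|\le n^{-1/4}\}$. Chebyshev's inequality gives $Q_{n,h}(G_n)\to1$. Take $\delta_n\le1$ as in Lemma 1. For a fixed sample, put $\Phi(u)=n^{-1}\sum t(g_uY_i)$ and
$$\mathcal D=\{h:\ |h|\le K,\ \mathbf R_h\in G_n,\ |T_n(h)|\le\delta_n\}.$$

Suppose that $\mathcal D$ contains a point $h$. Then the points $g_{h/\sqrt n}Y_i$ have empirical mean $o(1)$ and second moment matrix $I+o(1)$. The same is therefore true of the $Y_i$, and $\hat u=o(1)$. These bounds are deterministic and depend only on $m$ and $K$.

The function $\Phi(u)$ is smooth in $u$ and in the two empirical moments. At the moments $(0,I)$ it equals the left side of (3). Hence $\Phi'=-I+o(1)$ uniformly on a ball of radius $o(1)$ containing $\hat u$ and $\mathcal D/\sqrt n$. Now $T_n(h)=\sqrt n\,\Phi(h/\sqrt n)$ and $\Phi(\hat u)=0$. So, for large $n$, the map $T_n$ is one-to-one on $\mathcal D$ with absolute Jacobian $1+o(1)$, and $|h-\sqrt n\hat u|\le2\delta_n$ there. Since $\sum(1+|Y_i|^2)\le cn$, we obtain
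$$\int_{\mathcal D}q_{\delta_n}(T_n(h))\,dh\le1+o(1),\qquad|\mathbf R_h-\tilde{\mathbf R}|\le c\delta_n\quad(h\in\mathcal D),$$
with $c$ not depending on the sequence $\delta_n$.

For any Borel sets $F_n$, these bounds give
$$\int_{|h|\le K}E\left[1\{\mathbf R_h\in F_n\cap G_n\}\,q_{\delta_n}(T_n(h))\right]dh\le P\left(\operatorname{dist}(\tilde{\mathbf R},F_n\cap G_n)\le c\delta_n\right)+o(1).$$
Condition on $\mathbf R_h$ and use Lemma 1(ii), with dominated convergence in $h$. This yields
$$\nu_{n,K}(F_n)\le P\left(\operatorname{dist}(\tilde{\mathbf R},F_n\cap G_n)\le c\delta_n\right)+o(1).\tag{11}$$

To prove (i), choose compact sets $F_n\subset E_n$ with $\nu_{n,K}(E_n\setminus F_n)\le1/n$. Then choose $\delta_n\le1/n$ so small that $P(0<\operatorname{dist}(\tilde{\mathbf R},F_n)\le c\delta_n)\le1/n$. Now (11) gives (10).

To prove (ii), take $\delta_n=2^{-\kappa n}$ with $\limsup b_n/n<\kappa<H$. Let $F_n$ consist of those $\mathbf r\in E_n$ for which no coordinate of $\mathbf r^\circ$ is within $n\delta_n$ of the grid $2^{-b_n}\mathbb Z$. For $\mathbf r\in G_n$ and large $n$, we have $|\mathbf r^\circ-\tilde{\mathbf R}^\circ|\le3|\mathbf r-\tilde{\mathbf R}|$. So the event in (11) implies $\tilde{\mathbf R}\in E_n$.

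It remains to bound $\nu_{n,K}(E_n\setminus F_n)$. With $Q_{n,h}$-probability tending to one, $\mathbf r\in G_n$ and $\max r_i^2\le n/4$. With the other coordinates fixed, $r_i^\circ$ increases with $r_i$ and lies in $[0,\sqrt n]$. On the event just described, its derivative $\sqrt{n-1}\,(|\mathbf r|^2-r_i^2)/|\mathbf r|^3$ is bounded below by a positive constant. Since $\rho_u\le2\sup f$, a union bound over coordinates and grid points gives
$$Q_{n,h}(E_n\setminus F_n)\le cn^{5/2}2^{b_n}\delta_n+o(1)\to0.$$
Hence $\nu_{n,K}(E_n\setminus F_n)\to0$, and (10) follows.

## Appendix C. Proof of Theorem 4

Up to (12), the argument uses only regularity and the positive definiteness of $C$. It therefore also applies when $m=1$, $f$ is bounded and $H>0$.

Let $L=E[\psi(R)\tau(R)^T]$. Then $s=A^T\psi$, $\tau=L^T\psi$ and
$$\Omega=(I+AL^T)(I+AL^T)^T+ACA^T.$$
If $x^T\Omega x=0$, then $A^Tx=0$, and so $x=(I+LA^T)x=0$. Thus $\Omega$ is positive definite.

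Fix $h$ and put $u=h/\sqrt n$. Since $\int(1+r^4)|\rho_u-\rho|\to0$, the function $\tau(\sqrt{\rho_u}+\sqrt\rho)$ tends to $2\tau\sqrt\rho$ in $L^2$. Together with (1) and $\int\tau\rho=0$, this gives $\sqrt n\int\tau\rho_u\to L^TAh$. Now
$$U_{n,h}-L^T\xi_n=n^{-1/2}\sum_i(\tau_u-\tau)(r_i).$$
Under $Q_{n,h}$ its variance tends to zero by (8), and its mean tends to $-h-L^TAh$ by (3). Hence
$$U_{n,h}=L^T(\xi_n-Ah)-h+o_P(1)$$
under $Q_{n,h}$, and by contiguity also under $Q_n$.

Define
$$\Lambda(h,x)=\phi_C\left(L^T(x-Ah)-h\right)\frac{\phi(x-Ah)}{\phi(x)}.$$
By (2), $\phi_C(U_{n,h})\,dQ_{n,h}/dQ_n=\Lambda(h,\xi_n)+o_P(1)$. The left side is uniformly integrable, the singular part of $Q_{n,h}$ vanishes in the limit, and $\Lambda(h,x)\le\phi_C(0)e^{M^2/2}$ for $|x|\le M$. Integrating over $|h|\le K$, we find that on $\{|\xi_n|\le M\}$ the measure $\nu_{n,K}$ differs by $o(1)$ in total variation from
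$$\Big(\int_{|h|\le K}\Lambda(h,\xi_n)\,dh\Big)\,Q_n.$$

Let $\xi\sim N(0,I)$ and $\zeta\sim N(0,C)$ be independent, and put $V=L^T\xi+\zeta$. Then $\Lambda(h,x)\phi(x)$ is the joint density of $(V,\xi+AV)$, and $\xi+AV\sim N(0,\Omega)$. Hence $\int\Lambda(h,x)\,dh=\Lambda(x)$. By Dini's theorem, the integrals over $|h|\le K$ converge to it uniformly on $|x|\le M$.

The mass of $\Pi_{n,M}$ tends to $\int_{|x|\le M}\phi_\Omega$, and that of $\nu_{n,K}$ has a limit of at most one. Therefore
$$\limsup_{K\to\infty}\limsup_{n\to\infty}\|\nu_{n,K}-\Pi_{n,M}\|\le\int_{|x|>M}\phi_\Omega(x)\,dx.\tag{12}$$
With Lemma 2(i), this proves (6).

Finally, $\Lambda$ is bounded above and away from zero on each ball, and $\xi_n$ is tight under $Q_n$. So (6) gives mutual contiguity of $\mathcal L(\tilde{\mathbf R})$ and $Q_n$. This is preserved by the map $\mathbf r\mapsto\mathbf r^\circ$.

## Appendix D. Proof of Theorem 6

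Write $\xi_n=(\xi_{n1},\xi_{n*})$. Since the $|Y_i|^2$ are independent chi-square variables, $|\mathbf R|$ is independent of $\mathbf R^\circ$. Let $V$ be an independent copy of $|\mathbf R|$, and put $\mathbf R'=V\mathbf R/|\mathbf R|$. Then $\mathbf R'\sim Q_n$. Moreover, $\mathbf R'$ is independent of $\xi_{n1}(\mathbf R)$, which is asymptotically standard normal.

For $a\in C_c^\infty(0,\infty)$, Taylor's formula and (7) give
$$\frac1{\sqrt n}\sum_i\{a(R_i')-a(R_i)\}=\sqrt n\Big(\frac V{|\mathbf R|}-1\Big)E[(R^2-m)a(R)]+o_P(1).$$
The left side has second moment at most $4Ea(R)^2$, and $\sqrt n(V/|\mathbf R|-1)$ is tight. By approximation, the expansion holds for every $a\in L^2(\rho)$. Applied to $\psi_2,\dots,\psi_p$, it gives $\xi_{n*}(\mathbf R')=\xi_{n*}(\mathbf R)+o_P(1)$.

Let $\Lambda_M$ be a continuous function between $\Lambda1\{|x|\le M\}$ and $\Lambda1\{|x|\le M+1\}$. Let $\ell_n$ be the density of the absolutely continuous part of $P_n^F$ with respect to $\mathcal L(\mathbf R^\circ)$, evaluated at $\mathbf R^\circ$. By (6),
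$$\lim_{M\to\infty}\limsup_{n\to\infty}E\left|\ell_n-E[\Lambda_M(\xi_n(\mathbf R))\mid\mathbf R^\circ]\right|=0.$$
Since $V$ is independent of $\mathbf R$, we may condition on $\mathbf R'$ instead of $\mathbf R^\circ$. As $\Lambda_M$ is bounded and uniformly continuous, the conditional expectation equals
$$\int\Lambda_M(x_1,\xi_{n*}(\mathbf R'))\,\phi(x_1)\,dx_1+o_P(1).$$
As $M\to\infty$, the integral $\int\Lambda_M(x_1,x_*)\phi(x_1)\,dx_1$ tends to $\phi_{\Omega_*}(x_*)/\phi(x_*)$. Hence $\ell_n$ converges in law to $(\phi_{\Omega_*}/\phi)(Z)$, with $Z$ standard normal.

By Corollary 5, $\|P_n^0-\mathcal L(\mathbf R^\circ)\|\to0$. So the total mass $e_n(z)$ of $P_n^F\wedge zP_n^0$ equals $E\min(\ell_n,z)+o(1)$. It converges, uniformly for bounded $z\ge0$, to the corresponding mass for $N(0,\Omega_*)$ and $N(0,I)$. Both limits in the theorem now follow from the Neyman–Pearson identities
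$$\|P_n^F-P_n^0\|=1-e_n(1),\qquad\beta_n(\alpha)=\min_{0\le z\le1/\alpha}\{z\alpha+1-e_n(z)\}.$$
The limits are below one because the two normal laws are equivalent.

## Appendix E. Proof of Theorem 8

To prove (i), combine Lemma 2(ii) with (12). This gives (6) for the images of the two measures under $\mathbf r\mapsto[\mathbf r^\circ]_{b_n}$, and mutual contiguity follows as in Appendix C. If $f$ is symmetric, then $\tau=0$ and $\Lambda=1$, so the total variation distance tends to zero.

To prove (ii), choose $\eta>0$ with $H+3\eta<\kappa$. Clip $\pi$ to an interval $[\epsilon,1-\epsilon]$ and convolve it with a narrow smooth symmetric density. The result $\pi^*$ satisfies $\pi^*(y)+\pi^*(-y)=1$, and $\lambda=-\log_2\pi^*$ is bounded and Lipschitz. If $\epsilon$ and the width are small enough, then $E\lambda(Y)<H+\eta$.

Let $E_n$ be the set of vectors $\mathbf x$ for which some $\sigma\in\{-1,1\}^n$ satisfies
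$$\sum_i\lambda(\sigma_ix_i)\le n(H+2\eta),\qquad\Big|\sum_i\sigma_ix_i\Big|\le n2^{-b_n}.$$
For $\sigma_i=\operatorname{sign}(Y_i-\bar Y)$, we have $\sum\sigma_id_i=0$, and $n^{-1}\sum|\sigma_id_i-Y_i|\to0$ in probability. By the law of large numbers, $P([\mathbf d]_{b_n}\in E_n)\to1$.

On the other hand, suppose that $[\mathbf R^\circ]_{b_n}\in E_n$ and that $\mathbf R$ lies in the set $G_n$ of Appendix B. For large $n$, some $\sigma$ then satisfies
$$\prod_i\pi^*(\sigma_iR_i)\ge2^{-n(H+3\eta)},\qquad\Big|\sum_i\sigma_iR_i\Big|\le3n2^{-b_n}.$$
Summing over $\sigma$ bounds the probability of this by
$$2^{n(H+3\eta)}\,P\Big(\Big|\sum_iY_i^*\Big|\le3n2^{-b_n}\Big),$$
where the $Y_i^*$ are independent with the bounded density $\pi^*(y)\rho(|y|)$. The bound is at most $cn2^{n(H+3\eta)-b_n}$, which tends to zero. Since $Q_n(G_n)\to1$, we conclude that $P([\mathbf R^\circ]_{b_n}\in E_n)\to0$.
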